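# The Sharp Convergence Rate of the Partitioned PSB Method and a Positive Definite Globalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case rate of the partitioned PSB method for uniformly convex, partially separable functions with Lipschitz continuous element Hessians. The elements need not be convex. If the initial errors have small size $\epsilon$, then $k$ full steps reduce the error by a factor $(C\epsilon/k)^k$, where $C$ depends on the problem. This is sharp up to the value of $C$: on one quadratic in five variables it is attained for every $k$, with initial data depending on $k$. From the same data, the ordinary PSB method converges like $e^{-ck^2}$. We also show that one scalar shift keeps the assembled matrix positive definite for every sparsity pattern, while preserving all element secant equations. With an Armijo line search, the shifted method has the rate $(C/k)^k$ from any starting point.

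*Keywords:* partially separable optimization, partitioned PSB method, positive definite update, global convergence, worst-case superlinear rate

*2010 MSC:* 49M15, 65K10, 90C06, 90C53

## 1. Introduction

Consider the problem

$$\min f(x)=\sum_{i=1}^m f_i(x),\qquad x\in R^n, \tag{1.1}$$

in which each element function $f_i$ involves only a few variables. The partitioned quasi-Newton methods of Griewank and Toint [1] keep one small matrix for each element and use their sum $B_k$ as the approximate Hessian. Toint [2] and Griewank [3] proved global convergence of the partitioned BFGS method when the elements are convex.

Cao and Yao [4] used the PSB update instead, which does not need convex elements. They proved local superlinear convergence, without a rate. Since $B_k$ may be indefinite, they globalized the method by projecting the search direction as in [5]. They also noted that $B_k$ may become singular, discussed a remedy for tridiagonal Hessians, and left general patterns open.

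Explicit rates are known for other methods. In terms of the distance to the solution, bounds of the form $(C/k)^{k/2}$ hold locally for BFGS and DFP [6, 7] and globally for BFGS with a line search [8]. Jiang and Mokhtari [9] obtained a global bound of this form for an extragradient method whose matrices can be sparse, but need not satisfy a secant equation. Rates $e^{-ck^2}$ and better are known for methods that query the Hessian along specially chosen directions [10, 11]. We know of no explicit rate for the partitioned PSB method.

In this paper we ask how fast the partitioned PSB method is in the worst case, and whether the partitioning itself affects the answer. For uniformly convex $f$ with Lipschitz continuous element Hessians, we prove the following.

- The full step method has the local rate $(C\epsilon/k)^k$, where $\epsilon$ measures the initial errors. The exponent is twice that in [6–9].
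- A shifted update is positive definite for every sparsity pattern and satisfies every element secant equation. It has the rate $(C/k)^k$ globally, without a projection, a convex decomposition or extra gradients.
- The local bound is attained, up to the constant $C$, on a fixed quadratic with convex elements. On that quadratic the ordinary PSB method has the rate $e^{-ck^2}$, so overlapping elements can slow the method down.

Several ingredients have precedents. Toint [12] proved that positive definite sparse secant updates exist under mild conditions, and the idea of adding a semidefinite matrix that annihilates the step goes back to that work. Sorensen [13] showed that such updates can be arbitrarily large. Fletcher's update [14] solves a convex program, and Yamashita's [15] relaxes the secant equation. Corrections that keep an approximation above the Hessian, and trace potentials, are used for dense updates in [10, 16].

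Section 2 gives the local rate. Section 3 presents the positive definite method and its global rate. Section 4 proves the lower bound and the comparison with the ordinary method, and Section 5 contains some remarks.

## 2. The Partitioned PSB Update and Its Local Rate

Let $P_i$ be orthogonal projections with $f_i(x)=f_i(P_ix)$. Usually $P_i$ selects the variables of $f_i$. We write $g_i,G_i$ for the gradient and Hessian of $f_i$, and $g,G$ for those of $f$. An *element matrix* is a symmetric matrix $C^{(i)}=P_iC^{(i)}P_i$. Put

$$v^{(i)}=P_iv,\qquad W=\sum_iP_i,\qquad N=\sum_i\operatorname{rank}P_i,\qquad |v|^2=v^TWv=\sum_i\|v^{(i)}\|^2 .$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. For coordinate projections, $W$ is diagonal and counts the elements containing each variable. If $\|C^{(i)}\|\le a$ for all $i$, then $\pm\sum_iC^{(i)}\preceq aW$.

**Assumption 2.1.** The matrix $W$ is positive definite, each $f_i$ is twice continuously differentiable, and there are $\Lambda\ge\mu>0$ and $L\ge0$ such that, for all $x,y$ and $i$,

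$$\mu W\preceq G(x)\preceq\Lambda W,\qquad \|G_i(x)-G_i(y)\|\le L|x-y|.$$

Let $x^*$ be the minimizer. For a sequence $\{x_k\}$, set

$$s_k=x_{k+1}-x_k,\qquad y_k^{(i)}=g_i(x_{k+1})-g_i(x_k),\qquad A_k^{(i)}=\int_0^1G_i(x_k+ts_k)\,dt .$$

Then $A_k^{(i)}s_k=y_k^{(i)}$. Dropping the superscript of a matrix, or of $y_k^{(i)}$, means summing over $i$.

With $s=s_k^{(i)}\ne0$ and $r=y_k^{(i)}-B_k^{(i)}s$, we define

$$B_{k+1}^{(i)}=B_k^{(i)}+\frac{rs^T+sr^T}{\|s\|^2}-\frac{r^Ts}{\|s\|^4}ss^T+\tau_kQ_k^{(i)},\qquad Q_k^{(i)}=P_i-\frac{ss^T}{\|s\|^2}. \tag{2.1}$$

Here $\tau_k\ge0$. If $s_k^{(i)}=0$, the fractions are omitted. For every $\tau_k$, the element secant equations $B_{k+1}^{(i)}s_k=y_k^{(i)}$ hold. The *full step partitioned PSB method* of [4] is the case $\tau_k=0$, $s_k=-B_k^{-1}g(x_k)$.

Let $C^{(i)}$ be any element matrix with $C^{(i)}s_k=y_k^{(i)}$. Substituting $r=(C^{(i)}-B_k^{(i)})s$ in (2.1) gives the classical PSB identity with a shift:

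$$B_{k+1}^{(i)}-C^{(i)}=Q_k^{(i)}\big(B_k^{(i)}-C^{(i)}+\tau_kP_i\big)Q_k^{(i)}. \tag{2.2}$$

We follow a semidefinite majorant of the error. Let

$$\delta=\max_i\|B_0^{(i)}-G_i(x_0)\|,\qquad S_k=\sum_{j<k}|s_j|,\qquad T_k=\sum_{j<k}\tau_j .$$

Put $h_0=\delta+2L|s_0|$ and $h_{k+1}=\tau_k+\frac12L|s_k|+2L|s_{k+1}|$, so that

$$H_k:=\sum_{j\le k}h_j\le\delta+T_k+\tfrac52LS_{k+1}. \tag{2.3}$$

Define

$$M_0^{(i)}=h_0P_i,\qquad M_{k+1}^{(i)}=Q_k^{(i)}M_k^{(i)}Q_k^{(i)}+h_{k+1}P_i .$$

Finally, let $\xi_k^{(i)}=s_k^TM_k^{(i)}s_k/\|s_k^{(i)}\|^2$, or $0$ if $s_k^{(i)}=0$, and put

$$\xi_k=\max_i\xi_k^{(i)},\qquad \eta_k=3\xi_k+\xi_{k+1}.$$

The next two lemmas hold under Assumption 2.1 for arbitrary steps and shifts.

**Lemma 2.1.** *For every $z$ on the segment $[x_k,x_k+2s_k]$,*

$$\pm\big(B_k^{(i)}-G_i(z)\big)\preceq M_k^{(i)}\preceq H_kP_i. \tag{2.4}$$

*Moreover, $\sum_{j\le k}\xi_j\le NH_k$, and hence $\sum_{j<k}\eta_j\le4NH_k$.*

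*Proof.* The case $k=0$ of (2.4) follows from the Lipschitz condition. If (2.4) holds for $k$, then averaging gives $\pm(B_k^{(i)}-A_k^{(i)})\preceq M_k^{(i)}$. By (2.2),

$$\pm(B_{k+1}^{(i)}-A_k^{(i)})\preceq Q_k^{(i)}M_k^{(i)}Q_k^{(i)}+\tau_kP_i .$$

For $z\in[x_{k+1},x_{k+1}+2s_{k+1}]$ we have $\|A_k^{(i)}-G_i(z)\|\le\frac12L|s_k|+2L|s_{k+1}|$. This proves (2.4) for $k+1$.

Next, $\operatorname{tr}(Q_j^{(i)}M_j^{(i)}Q_j^{(i)})=\operatorname{tr}M_j^{(i)}-\xi_j^{(i)}\ge0$. Telescoping gives $\sum_{j\le k}\xi_j^{(i)}\le H_k\operatorname{rank}P_i$, and we sum over $i$. $\square$

The following estimate doubles the usual exponent. It tests the residual of one step against the next step.

**Lemma 2.2.** *We have $|s_{k+1}^T(B_k-A_k)s_k|\le\frac12\eta_k|s_k||s_{k+1}|$. In particular, if steps $k$ and $k+1$ are full quasi-Newton steps, then*

$$s_{k+1}^TB_{k+1}s_{k+1}\le\tfrac12\eta_k|s_k||s_{k+1}|. \tag{2.5}$$

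*Proof.* Fix $i$ with $s=s_k^{(i)}\neq0$. Write $s'=s_{k+1}^{(i)}$, $M=M_k^{(i)}$, $E=B_k^{(i)}-A_k^{(i)}$ and $\|v\|_M^2=v^TMv$. Since $\pm E\preceq M$, we have $|s'^TEs|\le\|s'\|_M\|s\|_M$.

Decompose $s'=Q_k^{(i)}s'+t\,s/\|s\|$, where $|t|\le\|s'\|$. Since $Q_k^{(i)}MQ_k^{(i)}\preceq M_{k+1}^{(i)}$,

$$\|s'\|_M\le\big(\sqrt{\xi_{k+1}}+\sqrt{\xi_k}\big)\|s'\|,\qquad \|s\|_M\le\sqrt{\xi_k}\,\|s\|.$$

Thus $|s'^TEs|\le\frac12\eta_k\|s\|\|s'\|$. Sum over $i$ and apply the Cauchy–Schwarz inequality. For full steps, $B_{k+1}s_{k+1}=-g(x_{k+1})=(B_k-A_k)s_k$, which gives (2.5). $\square$

**Theorem 2.1.** *Let Assumption 2.1 hold, and suppose that $\epsilon:=\delta+L|x_0-x^*|\le\mu/10$. Then the full step partitioned PSB method is well defined, $|x_{k+1}-x^*|\le\frac12|x_k-x^*|$ for all $k$, and*

$$|x_k-x^*|\le3\left(\frac{22N\epsilon}{\mu k}\right)^k|x_0-x^*|,\qquad k\ge1. \tag{2.6}$$

*Proof.* By (2.2) and induction, $\|B_k^{(i)}-G_i(x_k)\|\le\delta+LS_k$.

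Suppose that the error has been halved in each of the first $k$ steps. Then $S_k\le3|x_0-x^*|$, so $B_k\succeq(\mu-3\epsilon)W\succeq0.7\mu W$. Let $\bar G$ be the mean Hessian on $[x^*,x_k]$. We have

$$x_{k+1}-x^*=B_k^{-1}(B_k-\bar G)(x_k-x^*),\qquad \pm(B_k-\bar G)\preceq3.5\,\epsilon W .$$

Hence the error is halved again.

Now (2.3) gives $H_k\le7.5\epsilon$, and (2.5) gives $|s_{j+1}|\le\eta_j|s_j|/(1.4\mu)$. By Lemma 2.1 and the arithmetic–geometric mean inequality,

$$|s_k|\le\left(\frac{30N\epsilon}{1.4\mu k}\right)^k|s_0| .$$

It remains to use $|x_k-x^*|\le2|s_k|$ and $|s_0|\le\frac32|x_0-x^*|$. $\square$

## 3. A Positive Definite Partitioned PSB Method

Write $B_{k+1}(\tau)$ for the assembled matrix obtained from (2.1) with $\tau_k=\tau$. We first show that this one-parameter family contains a positive definite matrix whenever any sparse secant update does. No convexity is needed.

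For coordinate projections, call two variables *adjacent* if they lie in a common element. A symmetric matrix is *sparse* if its entries vanish at all nonadjacent pairs.

**Theorem 3.1.** *Let the $P_i$ be coordinate projections with $W\succ0$, and let $s=s_k\ne0$ and $y=y_k$. The following are equivalent.*

*(a) Some sparse positive definite matrix $B$ satisfies $Bs=y$.*

*(b) $\sum_{l\in J}s_ly_l>0$ for each connected component $J$ of the support of $s$.*

*(c) $B_{k+1}(\tau)\succ0$ for all sufficiently large $\tau$.*

*Proof.* Let $s_J$ be the restriction of $s$ to $J$. If $B$ is sparse and $Bs=y$, then $s_J^TBs_{J'}=0$ for $J\ne J'$, and $s_J^TBs_J=s_J^Ty$. Hence (a) implies (b). Clearly (c) implies (a).

Assume (b). We have $B_{k+1}(\tau)=B_{k+1}(0)+\tau Q_k$ with $Q_k\succeq0$. The kernel of $Q_k$ consists of the vectors $v$ such that each $v^{(i)}$ is a multiple of $s^{(i)}$. It is therefore spanned by the $s_J$. By the identities above, $B_{k+1}(0)$ is positive definite on this kernel.

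Finsler's lemma states that a symmetric matrix which is positive definite on the kernel of $Q\succeq0$ becomes positive definite after adding a large multiple of $Q$. This gives (c). $\square$

**Remark.** Uniform convexity does not provide convex elements. Let $C$ be the adjacency matrix of a 4-cycle, with the sign of one edge reversed. Then $C^2=2I$, so $I+\frac35C\succ0$. A splitting into semidefinite edge blocks would need trace at least $\frac65$ in each block, but the total trace is $4$. The results below cover such problems.

**Algorithm 3.1. Positive Definite Partitioned PSB Method**

**Step 0.** Choose $\sigma\in(0,\frac12)$, $\theta>0$ and $\gamma\in[0,\mu)$. Choose $x_0$ and element matrices $B_0^{(i)}$ with $B_0\succ\gamma W$. Set $k=0$.

**Step 1.** If $g(x_k)=0$, stop. Otherwise solve $B_kd_k=-g(x_k)$.

**Step 2.** Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ such that
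$$f(x_k+\alpha_kd_k)\le f(x_k)+\sigma\alpha_kg(x_k)^Td_k .$$
Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Let $\tau_k$ be the first of $0,\theta,2\theta,4\theta,\dots$ such that $B_{k+1}(\tau_k)\succ\gamma W$. Update the element matrices by (2.1).

**Step 4.** Increase $k$ by one and return to Step 1.

Each test in Step 3 is an attempted Cholesky factorization. The choice $\gamma=0$ requires no knowledge of $\mu$, $\Lambda$ or $L$.

Assumption 2.1 is in force for the rest of this section. If the algorithm stops, all statements refer to the iterations performed. Put

$$\Delta_k=f(x_k)-f(x^*),\qquad \xi^*=\tfrac12(1-2\sigma)\mu,\qquad c_\theta=\max\Big\{2,\frac{\theta}{\mu-\gamma}\Big\}.$$

**Lemma 3.1.** *Step 3 always terminates, and $T_k\le c_\theta(\delta+LS_k)$.*

*Proof.* Let $a_k$ be the least $a\ge0$ such that $B_k^{(i)}+aP_i\succeq G_i(x_k)$ for all $i$. Put $\bar a_k=a_k+\frac12L|s_k|$. By (2.2),

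$$B_{k+1}^{(i)}(\tau)\succeq A_k^{(i)}-(\bar a_k-\tau)_+P_i. \tag{3.1}$$

Since $A_k\succeq\mu W$, a rejected value $\tau$ satisfies $\tau\le\bar a_k-(\mu-\gamma)$. Hence Step 3 terminates.

If $\tau_k=\theta$, then $0$ was rejected, so $\bar a_k\ge\mu-\gamma$. If $\tau_k>\theta$, then $\tau_k/2$ was rejected, so $\tau_k\le2\bar a_k$. In every case $\tau_k\le c_\theta\min\{\tau_k,\bar a_k\}$.

By (3.1) again, $a_{k+1}\le(\bar a_k-\tau_k)_++\frac12L|s_k|$. Therefore

$$\min\{\tau_k,\bar a_k\}=\bar a_k-(\bar a_k-\tau_k)_+\le a_k-a_{k+1}+L|s_k| .$$

Sum over $k$ and use $a_0\le\delta$. $\square$

**Lemma 3.2.** *We have $\alpha_k\ge\gamma/(2\Lambda)$, and $\alpha_k=1$ whenever $\xi_k\le\xi^*$. Moreover,*

$$|s_k|^2\le\frac{2(\Delta_k-\Delta_{k+1})}{\sigma\mu},\qquad \Delta_k-\Delta_{k+1}\ge\frac{2\sigma\mu\alpha_k}{\Lambda+H_k}\,\Delta_k. \tag{3.2}$$

*Proof.* Write $s=s_k$ and $g=g(x_k)$. If $\alpha_k<1$, then $2\alpha_k$ was rejected. By Taylor's theorem, some $z\in[x_k,x_k+2s]$ satisfies

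$$\alpha_k\,s^TG(z)s>(1-\sigma)\,s^TB_ks .$$

This gives $\alpha_k\ge\gamma/(2\Lambda)$. Since $\alpha_k\le\frac12$, it also gives, by (2.4),

$$s^TG(z)s>2(1-\sigma)\big(s^TG(z)s-\xi_k|s|^2\big).$$

Hence $\xi_k>\xi^*$.

Uniform convexity and the Armijo condition give $\frac\mu2|s|^2\le-g^Ts\le(\Delta_k-\Delta_{k+1})/\sigma$. Finally, $B_k\preceq(\Lambda+H_k)W$ by (2.4), and $g^TW^{-1}g\ge2\mu\Delta_k$. Thus

$$g^TB_k^{-1}g\ge\frac{2\mu\Delta_k}{\Lambda+H_k}, \tag{3.3}$$

and the Armijo condition yields the second inequality in (3.2). $\square$

We now bound the accumulated errors in terms of the initial data. With $\Lambda/0=\infty$, define

$$c=c_\theta+\tfrac52,\qquad \chi=\min\Big\{\frac\Lambda\gamma,\ 1+\frac{\sigma N}{1-2\sigma}\Big\},\qquad K=\frac{8c^2\chi L^2\Delta_0}{\sigma^2\mu^2},$$

$$\beta=2(\Lambda+c\delta)+K,\qquad H=c\delta+\sqrt{K\beta}.$$

**Lemma 3.3.** *For all $k$, we have $\Lambda+H_k\le\beta$, $H_k\le H$ and $T_{k+1}\le H$.*

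*Proof.* Fix $k$ and put $\beta_k=\Lambda+H_k$. If $\Delta_j-\Delta_{j+1}\ge p\Delta_j$, then

$$\sqrt{\Delta_j-\Delta_{j+1}}\le\frac{\Delta_j-\Delta_{j+1}}{\sqrt{p\Delta_j}}\le\frac{2(\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}})}{\sqrt p}.$$

By (3.2), the sum of $|s_j|$ over any set of such indices is at most $\sqrt{8\Delta_0/(\sigma\mu p)}$.

If $\gamma>0$, every $j\le k$ qualifies with $p=\sigma\gamma\mu/(\Lambda\beta_k)$.

For any $\gamma$, the indices $j\le k$ with $\xi_j\le\xi^*$ qualify with $p=2\sigma\mu/\beta_k$. By Lemma 2.1 there are at most $N\beta_k/\xi^*$ other indices $j\le k$. By (3.2) and the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2N\beta_k\Delta_0/(\sigma\mu\xi^*)}$ to $S_{k+1}$.

Using $(a+b)^2\le2a^2+2b^2$ for the second bound and taking the better of the two, we get

$$S_{k+1}^2\le\frac{8\chi\Delta_0\beta_k}{\sigma^2\mu^2}.$$

By (2.3) and Lemma 3.1, both $H_k$ and $T_{k+1}$ are at most

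$$c(\delta+LS_{k+1})\le c\delta+\sqrt{K\beta_k}.$$

In particular $\beta_k\le\Lambda+c\delta+\frac12(K+\beta_k)$. Thus $\beta_k\le\beta$, and the other claims follow. $\square$

**Theorem 3.2.** *Under Assumption 2.1, Algorithm 3.1 is well defined from every $x_0$, and $\gamma W\prec B_k\preceq\beta W$. Over the whole run, Step 3 rejects at most $H/\theta$ trial values, and at most $NH/\xi^*$ step lengths differ from $1$. If $\gamma>0$, then*

$$\Delta_{k+1}\le\Big(1-\frac{\sigma\gamma\mu}{\Lambda\beta}\Big)\Delta_k\qquad\text{for all }k .$$

*Proof.* If $\tau_k=2^j\theta$, then $j+1\le\tau_k/\theta$ values were rejected, and $\sum_k\tau_k\le H$. Each index with $\alpha_k<1$ has $\xi_k>\xi^*$, and $\sum_k\xi_k\le NH$. The remaining claims follow from (2.4) and Lemmas 3.1–3.3. $\square$

Thus the algorithm eventually coincides with the full step method of [4]. When $\gamma>0$ we have $\chi\le\Lambda/\gamma$. The linear rate and the number of rejected shifts are then bounded in terms of $\mu,\Lambda,L,\delta,\Delta_0$ and the parameters, with no further dependence on $n$, $m$ or the pattern.

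**Theorem 3.3.** *Let Assumption 2.1 hold, and put $\kappa=\max\{\sqrt{\beta/(2\sigma\mu)},\ 2/(1-2\sigma)\}$. From every $x_0$, the iterates of Algorithm 3.1 converge Q-superlinearly to $x^*$ and satisfy*

$$f(x_k)-f(x^*)\le\left(\frac{4\kappa NH}{\mu k}\right)^{2k}\big(f(x_0)-f(x^*)\big),\qquad k\ge1. \tag{3.4}$$

*Proof.* We claim that

$$\Delta_{k+1}\le(\kappa\eta_k/\mu)^2\Delta_k. \tag{3.5}$$

If $\xi_k$ or $\xi_{k+1}$ exceeds $\xi^*$, then $\kappa\eta_k/\mu\ge1$, and (3.5) holds because $\Delta_{k+1}\le\Delta_k$.

Otherwise both steps are full. Put $\Phi=s_{k+1}^TB_{k+1}s_{k+1}$. By (2.4), $\Phi\ge\frac\mu2|s_{k+1}|^2$, so (2.5) gives $\Phi\le\eta_k^2|s_k|^2/(2\mu)$. From (3.3) and (3.2),

$$\Delta_{k+1}\le\frac{\beta\Phi}{2\mu}\le\frac{\beta\eta_k^2|s_k|^2}{4\mu^2}\le\frac{\beta\eta_k^2}{2\sigma\mu^3}\Delta_k .$$

This proves (3.5).

Since $\sum_k\eta_k\le4NH$, the arithmetic–geometric mean inequality gives (3.4). Also $\eta_k\to0$ and $\mu|x_k-x^*|^2\le2\Delta_k\le\Lambda|x_k-x^*|^2$, so the convergence is Q-superlinear. $\square$

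## 4. Sharpness of the Rate

Write $z=(z_0,z')\in R\times R^4$, with unit vectors $e_0,\dots,e_4$. Let

$$b=\operatorname{diag}(b_1,\dots,b_4)=\operatorname{diag}(1,1,1,\sqrt3),\qquad \Gamma=\begin{pmatrix}2&0&0&1\\0&2&0&1\\0&0&2&1\\1&1&1&2\end{pmatrix},\qquad A'=(b\Gamma b)^{-1}.$$

The eigenvalues of $\Gamma$ are $2,2,2\pm\sqrt3$, so $\frac1{12}I\preceq A'\preceq4I$. Consider the five convex elements

$$f_i(z)=\frac{z_0^2}{8}+\frac{z_i^2}{48}\quad(1\le i\le4),\qquad f_5(z)=\frac12z'^T\Big(A'-\frac1{24}I\Big)z'. \tag{4.1}$$

Their sum has Hessian $A=\operatorname{diag}(1,A')$ and minimizer $x^*=0$. Here $W=\operatorname{diag}(4,2,2,2,2)$ and $N=12$. Assumption 2.1 holds with $\mu=1/24$, $\Lambda=2$ and $L=0$.

**Theorem 4.1.** *There is an absolute constant $c_*>0$ with the following property. For every $\epsilon\in(0,1/240]$ and every $k\ge1$, there exist $x_0\ne0$ and element matrices with $\|B_0^{(i)}-G_i\|\le\epsilon$ such that the full step partitioned PSB method on (4.1) satisfies*

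$$|x_k-x^*|\ge\left(\frac{c_*\epsilon}{k}\right)^k|x_0-x^*| .$$

*If $\epsilon<\min\{\mu-\gamma,\xi^*\}$, Algorithm 3.1 produces the same iterates.*

The idea is to keep the shared component $z_0$ of each step at a small relative size $\omega$. The first four elements then see nearly constant directions and learn slowly. Their residuals almost cancel in the shared component.

*Proof.* Let $R\ge1$ and $c_0>0$ be constants to be chosen, with $R^2c_0$ below a sufficiently small absolute constant. Put $\omega^2=c_0/k$. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $R$.

*(i) Trial directions.* The unknowns are $u_j\in R^3$ for $-1\le j\le k$ and $\varrho_j\in R$ for $0\le j<k$. They range over the cube in which every entry has modulus at most $R\omega^2$. Set $\varrho_k=0$.

Let $\langle j\rangle\in\{1,2,3\}$ be the residue of $j$ modulo $3$. Define $X_j\in R^4$ by

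$$X_{j,\langle j-1\rangle}=1+u_{j,1},\qquad X_{j,\langle j\rangle}=-1-u_{j,2},\qquad X_{j,\langle j+1\rangle}=1+u_{j,3},\qquad X_{j,4}=1 .$$

Put $\omega_{-1}=\omega$, $\omega_j=\omega_{j-1}/(1+\varrho_j)$ and

$$v_j=\big(\omega_j,\ (-1)^jbX_j\big).$$

Since $kR\omega^2=Rc_0$ is small, $\omega/2\le\omega_j\le2\omega$.

For $1\le i\le4$, let $t_{j,i}=(-1)^j\omega_j/(b_iX_{j,i})$ and $q_{j,i}=e_0-t_{j,i}e_i$. The vector $q_{j,i}$ spans the orthogonal complement of $v_j^{(i)}$ in the plane of element $i$. Define $E_j^{(5)}=0$ and

$$E_j^{(i)}=\varepsilon_{j,i}\,q_{j-1,i}q_{j-1,i}^T,\qquad \varepsilon_{j+1,i}=\varepsilon_{j,i}\left(\frac{1+t_{j-1,i}t_{j,i}}{1+t_{j,i}^2}\right)^2,$$

starting from $\varepsilon_{0,1}=\varepsilon_{0,2}=\varepsilon_{0,3}=-\varepsilon_{0,4}=\epsilon/2$. Then $\|E_0^{(i)}\|\le\epsilon$. By (2.2), the $E_j^{(i)}$ are exactly the errors $B_j^{(i)}-G_i$ produced by steps parallel to $v_0,v_1,\dots$.

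Expanding the logarithm, we find

$$\log\frac{\varepsilon_{j+1,i}}{\varepsilon_{j,i}}=2t_{j,i}(t_{j-1,i}-t_{j,i})+O(\omega^4)=-4\omega_j^2w_{j,i}+O(R\omega^4).$$

Here $w_{j,4}=\frac13$. For $i\le3$, $w_{j,i}$ equals $1$ if $i=\langle j+1\rangle$ and $0$ otherwise. Over three consecutive indices, starting at $j$, these logarithms therefore add up to $-4\omega_j^2+O(R\omega^4)$ for every $i$. Put $\varepsilon_j=-\varepsilon_{j,4}$. Since $kR\omega^4\le\omega^2$, we obtain, for $0\le j\le k$,

$$\epsilon/4\le\varepsilon_j\le\epsilon,\qquad \varepsilon_{j,i}/\varepsilon_j=1+O(\omega^2)\quad(i\le3). \tag{4.2}$$

*(ii) Equations for an exact run.* On a quadratic, consecutive full steps satisfy

$$(A+E_{j+1})s_{j+1}=E_js_j. \tag{4.3}$$

We seek a solution $s_j=\lambda_jv_j$ with $\lambda_0=1$ and $\lambda_{j+1}=\ell_j\lambda_j$. Define

$$p_{j,i}=\frac{\varepsilon_{j,i}}{\varepsilon_j}\Big(1+(1+\varrho_j)\frac{X_{j,i}}{X_{j-1,i}}\Big),\qquad \pi_j=\sum_{i=1}^4p_{j,i},$$

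$$V_j=-\frac12\Gamma\Big(\frac{p_{j,i}}{X_{j-1,i}}\Big)_{i=1}^4,\qquad \nu_j=2\varepsilon_j\omega_j\omega_{j-1}.$$

Then $E_jv_j=\varepsilon_j\omega_j\sum_ip_{j,i}q_{j-1,i}$, and hence

$$A^{-1}E_jv_j=\big(\varepsilon_j\omega_j\pi_j,\ (-1)^{j+1}\nu_jbV_j\big).$$

Thus (4.3) is equivalent to

$$\ell_j\omega_{j+1}(1+\varepsilon_{j+1}\pi_{j+1})=\varepsilon_j\omega_j\pi_j,\qquad \ell_j(X_{j+1}-\nu_{j+1}V_{j+1})=\nu_jV_j. \tag{4.4}$$

We satisfy the fourth component of the second equation by defining

$$\ell_j=\frac{\nu_jV_{j,4}}{1-\nu_{j+1}V_{j+1,4}} .$$

The expansion in (iii) shows that $V_j$ is bounded and that $V_{j,4}$ is close to $1$. Hence $\ell_j\ge\epsilon\omega^2/16$ and $\ell_j/\varepsilon_j=O(\omega^2)$. The other equations in (4.4) take the form

$$\pi_j=O(\omega^2),\qquad X_{j+1,i}=V_{j,i}/V_{j,4}+O(\omega^2)\qquad(i\le3,\ 0\le j<k). \tag{4.5}$$

From here on, each $O(\omega^2)$ denotes a specific continuous function on the cube.

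*(iii) Linearization.* Fix $j$, and write $\varrho=\varrho_j$ and

$$D_1=u_{j,1}-u_{j-1,2},\qquad D_2=u_{j,2}-u_{j-1,3},\qquad D_3=u_{j,3}-u_{j-1,1}.$$

List components in the order $\langle j-1\rangle,\langle j\rangle,\langle j+1\rangle,4$. Terms quadratic in the unknowns are $O(R^2\omega^4)=O(\omega^2)$. Using (4.2), we get

$$p_j=(-\varrho-D_1,\ -\varrho-D_2,\ 2+\varrho+D_3,\ -2-\varrho)+O(\omega^2),$$

$$V_j=\begin{pmatrix}1-\frac12\varrho-D_1\\ 1+\frac32\varrho+D_2\\ -1-\frac12\varrho-D_3+2u_{j-1,1}\\ 1+\frac12\varrho-\frac12(D_1-D_2+D_3)+u_{j-1,1}\end{pmatrix}+O(\omega^2).$$

In the same order, $X_{j+1}=(1+u_{j+1,3},\,1+u_{j+1,1},\,-1-u_{j+1,2},\,1)$. The first equation of (4.5) becomes

$$2\varrho_j=D_3-D_1-D_2+O(\omega^2). \tag{4.6}$$

After eliminating $\varrho_j$, the others become

$$\begin{aligned}u_{j+1,1}&=u_{j,3}-2u_{j-1,1}+O(\omega^2),\\ 2u_{j+1,2}&=u_{j,1}-u_{j,2}+3u_{j,3}-9u_{j-1,1}-u_{j-1,2}+u_{j-1,3}+O(\omega^2),\\ u_{j+1,3}&=-u_{j-1,1}+O(\omega^2).\end{aligned} \tag{4.7}$$

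The linear part of (4.7) has characteristic polynomial

$$\zeta(\zeta^3+2\zeta+1)(2\zeta^2+\zeta+1).$$

The roots of the last factor have modulus $1/\sqrt2$. A root of the cubic with $|\zeta|=1$ would satisfy $|\zeta^3+1|=2$. This forces $\zeta^3=1$ and then $\zeta=-1$, which is impossible. So no root lies on the unit circle.

Consequently, for each bounded forcing sequence indexed by the integers, the linear recurrence has a bounded solution that depends linearly on the forcing. It is obtained by summing forward on the stable subspace and backward on the unstable one. Its supremum norm is at most an absolute constant times that of the forcing.

*(iv) A fixed point.* Given a point of the cube, evaluate the $O(\omega^2)$ terms of (4.6) and (4.7) at that point, and extend them by zero outside $0\le j<k$. Take the bounded solution of (4.7), and then compute $\varrho_j$ from (4.6).

This defines a continuous map whose values have entries of modulus at most $R_0\omega^2$, where $R_0$ is absolute. Choose $R=\max\{1,R_0\}$, and then choose $c_0$. The map sends the cube into itself, so Brouwer's theorem gives a fixed point. At that point (4.3) holds for $0\le j<k$.

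Take $B_0^{(i)}=G_i+E_0^{(i)}$ and $x_0=-A^{-1}B_0v_0$. Theorem 2.1 applies, so every $B_j$ is nonsingular. By (4.3) and induction, the method takes the steps $s_j=\lambda_jv_j$ for $0\le j\le k$.

Each step at least halves the error, so $|x_k|\ge\frac23|s_k|$ and $|x_0|\le2|s_0|$. Also $|v_k|\ge\frac12|v_0|$. Hence

$$\frac{|x_k|}{|x_0|}\ge\frac16\left(\frac{c_0\epsilon}{16k}\right)^k,$$

and we may take $c_*=c_0/96$.

Finally, suppose that $\epsilon<\min\{\mu-\gamma,\xi^*\}$. As long as no shift has been used, $B_j\succeq(\mu-\epsilon)W\succ\gamma W$ and $\xi_j\le\epsilon$. By Lemma 3.2 and induction, Algorithm 3.1 always takes $\alpha_j=1$ and $\tau_j=0$. $\square$

For comparison, we show that this behavior cannot occur with a single element. The proof uses a log-determinant potential, a familiar tool for BFGS (see [6, 11]).

**Proposition 4.1.** *Let $f(x)=\frac12x^TAx$ with $0\prec aI\preceq A\preceq a'I$, and let $\|B_0-A\|\le a/2$. Put $C_0=256n(a'/a)^2$. Then the ordinary full step PSB method satisfies*

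$$\|x_k\|\le3e^{-k^2/(8C_0)}\|x_0\|\qquad\text{for }k\ge2C_0 .$$

*Proof.* We may assume that $x_k\neq0$. Put $E_j=B_j-A$. By (2.2), $\|E_j\|\le a/2$, so $\frac a2I\preceq B_j\preceq2a'I$. By (4.3), $\|s_{j+1}\|\le\|s_j\|$.

Fix $t>0$, and define $Y_0=(a/(2t))^2I$ and $Y_{j+1}=Q_jY_jQ_j$. Induction gives $E_j^2\preceq t^2Y_j$. Let

$$\phi_j(v)=v^TY_j(I+Y_j)^{-1}v=\min_w\big(\|v-w\|^2+w^TY_jw\big),\qquad \psi_j=\phi_j(s_j)/\|s_j\|^2 .$$

The minimizer $w=(I+Y_j)^{-1}v$ satisfies $\|w\|\le\|v\|$. Since $\det(I+Y_{j+1})=(1-\psi_j)\det(I+Y_j)$, we have

$$\sum_j\psi_j\le n\log\Big(1+\frac{a^2}{4t^2}\Big).$$

Let $w$ be the minimizer for $\phi_{j+1}(s_{j+1})$. Split $s_{j+1}$ into $s_{j+1}-w+Q_jw$ and $w-Q_jw$. The triangle inequality for $\sqrt{\phi_j}$ gives

$$\sqrt{\phi_j(s_{j+1})}\le\big(\sqrt{\psi_{j+1}}+\sqrt{\psi_j}\big)\|s_{j+1}\| .$$

Now let $w$ be the minimizer for $\phi_j(s_{j+1})$. By (4.3),

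$$\tfrac a2\|s_{j+1}\|^2\le w^TE_js_j+(s_{j+1}-w)^TB_{j+1}s_{j+1}\le\sqrt{\phi_j(s_{j+1})}\,\big(t\|s_j\|+2a'\|s_{j+1}\|\big).$$

Hence $\|s_{j+1}\|\ge t\|s_j\|/(2a')$ implies $\psi_j+\psi_{j+1}\ge a^2/(128a'^2)$. This happens for at most $C_0\log(1+a^2/(4t^2))$ indices.

Choose $t$ so that this number equals $k/2$. For $k\ge2C_0$ we then have $t/(2a')\le e^{-k/(4C_0)}$. At least half of the first $k$ ratios $\|s_{j+1}\|/\|s_j\|$ are below this value, and none exceeds $1$. We conclude using $\|x_k\|\le\frac32\|s_k\|$ and $\|s_0\|\le2\|x_0\|$. $\square$

The data of Theorem 4.1 satisfy $\|B_0-A\|\le4\epsilon\le1/24$. Proposition 4.1 therefore applies to them with $a=1/12$ and $a'=4$. From the same $x_0$ and the same assembled matrix $B_0$, the ordinary method has error $e^{-\Omega(k^2)}$ at step $k$, while the partitioned method has error $k^{-k}e^{O(k)}$ for fixed $\epsilon$.

## 5. Final Remarks

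On the quadratic (4.1), Theorems 2.1 and 4.1 show that the worst-case error reduction of the partitioned PSB method after $k$ steps is $(\Theta(\epsilon)/k)^k$, uniformly in $k$ and in $\epsilon\le1/240$. Under Assumption 2.1, Algorithm 3.1 has a rate of the same form from every starting point. It also avoids the singular matrices discussed in [4], for arbitrary sparsity patterns.

Some questions remain. The initial data in Theorem 4.1 depend on $k$, and we have not constructed a single run that is this slow at every step. The bounds (2.6) and (3.4) are informative only when $k$ exceeds a threshold that grows with $N$, and we do not claim that this dependence is optimal. Our convergence results require $f$ to be uniformly convex. Finally, the comparison in Section 4 concerns worst-case iteration counts, and does not affect the savings in storage and work that motivate partitioning.
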